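# A Sharp Information Threshold for the Imputation-Consistency Algorithm in High-Dimensional Missing Data Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional incomplete data are often analyzed by alternating random imputation with an estimator designed for complete data. Liang et al. (2018) showed that this imputation-consistency algorithm is consistent when the population EM map is a contraction and the estimator tracks that map. We prove a finite-sample theorem that needs neither assumption. The algorithm inherits the complete-data error bound of an arbitrary estimator whenever the large-deviation efficiency of that estimator exceeds the fraction of missing information. The bound holds from any starting point, at every iteration after a logarithmic burn-in, and without sample splitting. A converse shows that the threshold cannot be improved. As applications, we obtain the complete-data minimax rate for Gaussian graphical models under any missing-at-random mechanism with a small constant missing rate, the rate $s\log p/n$ for the Lasso, SCAD and MCP in bounded exponential families, and a risk bound for latent response regression that is sharp within a factor of four.

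## 1 Introduction

Incomplete records are common in studies that measure many variables on few subjects. If each of several thousand variables is missing for even a small share of the subjects, hardly any record is complete. A popular remedy is to fill in the missing values, apply a complete-data method, and repeat. It is then natural to ask how much of the accuracy of the complete-data method survives.

In fixed dimension, the EM algorithm (Dempster et al., 1977) alternates between a conditional expectation and a maximization. Its local speed is governed by the fraction of missing information. Celeux and Diebolt (1985) replaced the expectation by one random imputation, and Nielsen (2000) developed the large-sample theory of the resulting Markov chain.

Liang et al. (2018) extended this scheme to high dimensions by replacing maximum likelihood with a consistent, typically penalized, estimator. They called it the imputation-consistency (IC) algorithm. Their main result, Theorem 4 of the arXiv version, states that the iterates $\theta^{(t)}$ and their average converge in probability to the true value $\theta^*$. It rests on two requirements. The first, their condition (A5), is that the Jacobian of the population EM map $M$ has largest singular value at most $\lambda^*<1$ throughout the parameter space. The second is that the estimator is consistent for the moving targets $M(\theta^{(t)})$. For penalized estimators, they assume that the penalty vanishes asymptotically at these targets, although $M(\theta)$ need not be sparse when $\theta$ and $\theta^*$ are. The theorem gives neither a rate nor a sufficient number of iterations.

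Rates are available for deterministic EM iterations. Balakrishnan et al. (2017) treated the sample iteration as a perturbation of a local population contraction; see Mallik (2026) for a recent extension. Wang et al. (2015) and Yi and Caramanis (2015) carried this approach to high dimensions with specially designed truncation steps or penalty schedules. Cai et al. (2019) obtained optimal rates for sparse Gaussian mixtures. Caprio and Johansen (2024) bounded the optimization error of EM under a logarithmic Sobolev inequality. Each of these analyses depends on the form of the update. To our knowledge, none converts a complete-data guarantee for a general estimator into a guarantee for the imputation chain.

This paper provides such a conversion. We compare the distribution of the imputed sample with that of a genuine complete sample, instead of comparing the update with $M$. The estimator then needs to be understood only on complete data and only at $\theta^*$. We obtain a finite-sample error bound, geometric ergodicity, and a matching necessary condition. The same argument also yields rates under the contraction condition of Liang et al. (2018).

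Section 2 describes the general results, with formal statements and proofs in the Appendix. Section 3 treats Gaussian graphical models, Section 4 sparse exponential families, and Section 5 a latent response linear model. Section 6 discusses the scope of the results.

## 2 An Error Bound for the Imputation-Consistency Algorithm

### 2.1 The IC Algorithm

Let $Y$ denote all observed data, including the missing pattern. Let $Z$ denote the missing data, and put $X=(Y,Z)$. For $\theta\in\Theta$, let $Q_\theta(\cdot|y)$ be the predictive distribution of $Z$, with density $q_\theta$. We assume that $\theta^*\in\Theta$ and that $Q_{\theta^*}$ is the true conditional distribution. Given an estimator $A$ with values in $\Theta$, the algorithm starts from any $\theta^{(0)}$, which may depend on $Y$, and repeats two steps:

- **I-step:** *Draw $Z^{(t+1)}$ from $Q_{\theta^{(t)}}(\cdot|Y)$.*
- **C-step:** *Set $\theta^{(t+1)}=A(Y,Z^{(t+1)})$.*

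We measure missing information by the Rényi divergence
$$
D_\alpha(\theta,\theta'|y)=\frac1{\alpha-1}\log\int q_\theta(z|y)^\alpha q_{\theta'}(z|y)^{1-\alpha}\,dz ,
$$
where $D_1$ is the Kullback–Leibler divergence. Let $V\ge0$ be a loss function with $V(\theta^*)=0$, such as a multiple of $n\|\theta-\theta^*\|^2$ for a sample of size $n$. Suppose that, on genuine complete data,
$$
E\exp\{V(A(X))\}\le e^b, \tag{1}
$$
and that for some $\rho<1$, with probability at least $1-\epsilon$,
$$
D_\alpha(\theta,\theta^*|Y)\le\rho V(\theta)+d\qquad\text{for all }\theta\in\Theta. \tag{2}
$$
For $\alpha>1$, Theorem 1 shows that for every $t\ge0$ and $u\ge0$, with probability at least $1-\epsilon-2e^{-u}$,
$$
V(\theta^{(t)})\le\rho^tV(\theta^{(0)})+\frac{b+d+u}{1-\rho}+\frac{\alpha u}{\alpha-1}. \tag{3}
$$
The same bound holds for the loss averaged over any number of iterations from $t$ onward. For $\alpha=1$ there is a corresponding bound in mean. Theorem 2 adds that, for $\alpha>1$ and positive predictive densities, the chain is geometrically ergodic. The estimator may be discontinuous and may choose its own tuning parameters.

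### 2.2 The Information Threshold

Let $\mathrm{KL}(\theta)$ be the Kullback–Leibler divergence of the complete-data distribution at $\theta$ from that at $\theta^*$. Condition (1) with $V=\omega\,\mathrm{KL}$ is a finite-sample way of saying that $A$ has large-deviation efficiency at least $\omega$ in the sense of Bahadur (1960). The inequality $D_1\le\rho_m\mathrm{KL}+d$ says that the fraction of missing information is at most $\rho_m$ over $\Theta$. Thus the algorithm retains the complete-data rate, up to the remainder $d$, whenever
$$
\omega>\rho_m .
$$

A simple example shows that this threshold is exact. Let $Y_i\sim N(\theta,1/(1-\rho_m))$ and $Z_i\sim N(\theta,1/\rho_m)$, $i\le n$, all be independent. Then $\mathrm{KL}(\theta)=n(\theta-\theta^*)^2/2$ and $D_\alpha=\alpha\rho_m\mathrm{KL}$. For $w\ge\rho_m$, the unbiased estimator $w\bar Z+(1-w)\bar Y$ is normal with efficiency
$$
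\omega=\Big\{1+\frac{(w-\rho_m)^2}{\rho_m(1-\rho_m)}\Big\}^{-1}.
$$
It satisfies (1) for $V=\omega'\mathrm{KL}$ and every $\omega'<\omega$, with $b$ free of $n$. Its IC chain is a Gaussian autoregression with coefficient $w$. A stationary distribution therefore exists exactly when $w<1$, that is, when $\omega>\rho_m$.

Theorem 3 gives a converse in every model with positive predictive densities. If the missing information exceeds $V$ by a margin of order $n$ at a single parameter value, then some estimator satisfying (1), with $b$ increased by at most $\log2$, keeps the chain at that value for exponentially many iterations.

### 2.3 Two Extensions

Theorem 1 allows the C-step to depend on the current estimate, as in the blockwise algorithm of Liang et al. (2018) or in a warm-started solver. It also allows comparison with several reference distributions. Corollary 1 uses this to treat a contracting map $M$: if the estimator has a sub-Gaussian deviation bound around $M(\theta)$ for each fixed $\theta$, the chain has an explicit rate, whatever the efficiency.

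Below, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix, and $\ell=\log(4p+2)$.

## 3 Learning High-Dimensional Gaussian Graphical Models with Data Missing at Random

Städler and Bühlmann (2012) combined EM with the graphical Lasso and showed that its limit points are stationary points of the penalized likelihood. Statistical rates were obtained for estimators based on a corrected sample covariance (Loh and Wainwright, 2012; Kolar and Xing, 2012; Fan et al., 2019). The correction requires a missing pattern that is independent of the data. Zou et al. (2026) allow general missing-at-random mechanisms for maximizers of the observed likelihood, provided that the probability of a complete record is bounded away from zero. The result below allows any missing-at-random mechanism, needs no complete record, and uses only convex programs.

Let $X_1,\dots,X_n$ be independent $N_p(\mu^*,\Sigma^*)$ vectors. Suppose that $\Omega^*=(\Sigma^*)^{-1}$ has $s$ nonzero entries and belongs to
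$$
\mathcal P=\Big\{\Omega=\Omega^T:\ K^{-1}I\preceq\Omega\preceq KI,\ \max_j\|\Omega_j\|_1\le\sqrt{n/\ell}\Big\},
$$
where $\Omega_j$ is the $j$th column. The last constraint holds if each column has at most $n/(K^2\ell)$ nonzero entries. The algorithm is as follows:

- (I-step) *Draw the missing entries of each row from their conditional distribution under $N_p(\mu^{(t)},(\Omega^{(t)})^{-1})$.*
- (C-step) *Compute the mean $\bar x$ and covariance matrix $S$, with divisor $n$, of the completed data, and set*
$$
\mu^{(t+1)}=\bar x,\qquad \Omega^{(t+1)}=\arg\min_{\Omega\in\mathcal P}\{\operatorname{tr}(S\Omega)-\log\det\Omega+\lambda\|\Omega\|_1\}. \tag{4}
$$

Suppose that each variable is missing in at most a fraction $\delta$ of the rows, where $\delta>0$ depends only on $K$. Theorem 4 shows that, from any start and after logarithmically many iterations,
$$
\|\Omega^{(t)}-\Omega^*\|_F^2=O_p(s\log p/n).
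$$
The mechanism may be unknown and non-monotone, and $\log p$ may be a small multiple of $n$. With at most $k$ nonzero entries per column, the squared error per column is of order $k\log p/n$. This is the minimax rate even for complete data, in the range of $(n,p,k)$ studied by Cai et al. (2016).

## 4 High-Dimensional Sparse Estimation in Exponential Families

We next consider the penalized likelihood C-step of Liang et al. (2018). Let the complete observations have density $\exp\{\theta^T\phi(x)-\psi(\theta)\}$ with $\phi(x)\in[-1,1]^p$, as in Ising and log-linear models. Let $\theta^*$ be $s$-sparse, and let $\Theta$ be convex with bounded $\ell_1$-diameter. The C-step maximizes over $\Theta$
$$
\theta^T\bar\phi-\psi(\theta)-\sum_{j=1}^pP_\lambda(|\theta_j|), \tag{5}
$$
where $\bar\phi$ is the mean of $\phi$ over the completed sample and $P_\lambda$ is, for example, the Lasso, SCAD or MCP penalty.

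We show that this estimator has efficiency arbitrarily close to one when $\lambda$ is a large multiple of $\sqrt{\ell/n}$. Any fraction of missing information below one can therefore be tolerated. More precisely, let $k(\theta)=\mathrm{KL}(\theta)/n$ and $J(\theta)=ED_1(\theta,\theta^*|Y)/n$, and suppose that
$$
J(\theta)\le\rho_mk(\theta)\quad\text{on }\Theta,\qquad\rho_m<1. \tag{6}
$$
Theorem 5 gives $\|\theta^{(t)}-\theta^*\|^2=O_p(s\log p/n)$ after $O(\log n)$ iterations. Corollary 2 gives the same rate when (6) is replaced by condition (A5) and a Lipschitz condition on the Fisher information. For these models, the $o_p(1)$ conclusion of Liang et al. (2018) is thus sharpened to the usual complete-data rate whenever $s\log p=o(n)$. The penalty level is fixed across iterations, and $M(\theta)$ need not be sparse.

## 5 A Latent Response Linear Model

Let $Z\sim N(\theta^*,I_n)$, where $\theta_i^*=x_i^T\beta^*$ for an arbitrary fixed design. Suppose that $Y$ is generated from $Z$ by a known mechanism. Let $\Theta$ be a closed convex set of predictor vectors, and assume that for some $\rho_m\in(0,1)$,
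$$
\operatorname{Cov}_\theta(Z|Y=y)\preceq\rho_mI_n\qquad\text{for all }\theta\in\Theta\text{ and all }y. \tag{7}
$$

In a random coefficient model with known variance components, $Y$ equals $Z$ plus an independent $N(0,G)$ vector. Then (7) holds with $\rho_m=\|G\|_{op}/(1+\|G\|_{op})$.

Condition (7) also holds in probit, ordinal probit and Tobit regression when $\Theta\subset[-B,B]^n$. Indeed, consider a unit-variance normal restricted to an interval $(v_0,v_1)\ne\mathbb R$, with density $f$ and mean $m$. Integration by parts shows that its variance is
$$
1-(v_1-m)f(v_1)-(m-v_0)f(v_0)<1 .
$$
Continuity then gives a $\rho_m<1$ depending only on $B$ and the cut points.

Let $A(Z)$ be the fitted values of least squares with any convex penalty and convex constraint. This is a proximal map, so it is 1-Lipschitz. If $r^2=E\|A(Z)-\theta^*\|^2$ is its complete-data risk, Theorem 6 gives
$$
E\|\theta^{(t)}-\theta^*\|^2\le\rho_m^{t/2}E\|\theta^{(0)}-\theta^*\|^2+\frac{r^2}{(1-\sqrt{\rho_m})^2}. \tag{8}
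$$
Every prediction risk bound for the Lasso, group Lasso, nuclear norm or total variation estimator thus passes to the IC algorithm. The factor multiplying $r^2$ is optimal within a factor of four; see Remark R3.

## 6 Discussion

We have shown that the IC algorithm is controlled by two quantities that can be studied separately: the deviation exponent of the complete-data estimator and the missing information. For guarantees that cover all estimators with a given exponent, the comparison between the two is sharp.

The results have some limits. Our conditions ask for an exponential moment, so they are not formally implied by those of Liang et al. (2018). Condition (2) must hold on the whole range of the estimator; for multimodal likelihoods, this generally means restricting the range. The missing rate allowed in Section 3 is a small constant that we have not optimized, and the constants in Section 4 depend on the $\ell_1$-diameter of $\Theta$. Finally, Theorem 1 quantifies the burn-in needed for estimation, but Theorem 2 does not quantify the mixing time in total variation.

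## Appendix

All spaces are standard Borel, and all estimators and densities are jointly measurable.

### 1. Proof of the error bound

We allow the update $\theta^{(t+1)}=A(Y,Z^{(t+1)},\theta^{(t)})$. Let $V:\Theta\to[0,\infty)$ satisfy $V(\theta^*)=0$. Fix finitely or countably many nonrandom reference points $\vartheta_j\in\Theta$, with weights $w_j>0$ summing to one. Fix also a measurable set $\mathcal Y$ and constants $\alpha\ge1$ and $b_j,\kappa,\rho_0,\rho_1\ge0$ with $\rho=\rho_0+\rho_1<1$. We use two conditions.

- **(B1)** There is a function $\Phi\ge0$ such that $V(A(x,\theta))\le\rho_0V(\theta)+\Phi(x)$ for all $x,\theta$, and
$$
E\int e^{\Phi(Y,z)}Q_{\vartheta_j}(dz|Y)\le e^{b_j}\quad\text{for all }j.
$$
- **(B2)** For each $y\in\mathcal Y$ and $\theta\in\Theta$, some $j$ satisfies
$$
D_\alpha(\theta,\vartheta_j|y)+b_j+\log(1/w_j)\le\rho_1V(\theta)+\kappa .
$$

Conditions (1) and (2) are the case of the single reference point $\theta^*$, with $\rho_0=0$, $\Phi=V\circ A$ and $\kappa=b+d$.

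Put $\gamma=1-1/\alpha$. For a random variable $W\ge0$, write $\langle W\rangle_y=\gamma^{-1}\log E(e^{\gamma W}|Y=y)$ if $\alpha>1$, and $\langle W\rangle_y=E(W|Y=y)$ if $\alpha=1$. Let $\bar V_{t,T}=T^{-1}\sum_{i=t}^{t+T-1}V(\theta^{(i)})$, so that $T=1$ gives a single iterate.

**Theorem 1.** *Assume (B1) and (B2). There is a function $U$ with $Ee^{U(Y)}\le1$ such that, for all $y\in\mathcal Y$, all starting values, all $t\ge0$ and all $T\ge1$,*
$$
\langle\bar V_{t,T}\rangle_y\le\rho^tV(\theta^{(0)})+\frac{\kappa+U(y)}{1-\rho}. \tag{9}
$$
*If $\alpha>1$, then for each $t$, $T$ and $u\ge0$, with probability at least $P(Y\in\mathcal Y)-2e^{-u}$,*
$$
\bar V_{t,T}\le\rho^tV(\theta^{(0)})+\frac{\kappa+u}{1-\rho}+\frac u\gamma. \tag{10}
$$
*If $P(Y\in\mathcal Y)=1$, then $E\bar V_{t,T}\le\rho^tEV(\theta^{(0)})+\kappa/(1-\rho)$ for any $\alpha\ge1$.*

*Proof.* Define
$$
U(y)=\log\sum_jw_je^{-b_j}\int e^{\Phi(y,z)}Q_{\vartheta_j}(dz|y).
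$$
Condition (B1) gives $Ee^{U(Y)}\le1$. Fix $y\in\mathcal Y$ with $U(y)<\infty$, and suppress it from the notation. For every $j$,
$$
\log\int e^\Phi dQ_{\vartheta_j}\le b_j+\log(1/w_j)+U.
$$
Suppose that $\alpha>1$. Given $\theta$, choose $j$ by (B2). Hölder's inequality under $Q_{\vartheta_j}$, with exponents $\alpha$ and $1/\gamma$, gives
$$
\frac1\gamma\log\int e^{\gamma\Phi}dQ_\theta\le D_\alpha(\theta,\vartheta_j)+\log\int e^\Phi dQ_{\vartheta_j}\le\rho_1V(\theta)+\kappa+U. \tag{11}
$$
Taking $\theta=\theta^*$ shows that $\kappa+U\ge0$. By (B1) and (11),
$$
E\big(e^{\gamma V(\theta^{(t+1)})}\,\big|\,\theta^{(t)},y\big)\le e^{\gamma(\kappa+U)}\big(e^{\gamma V(\theta^{(t)})}\big)^\rho. \tag{12}
$$
Since $v\mapsto v^\rho$ is concave, Jensen's inequality yields
$$
\langle V(\theta^{(t+1)})\rangle_y\le\rho\langle V(\theta^{(t)})\rangle_y+\kappa+U.
$$
For $\alpha=1$, the same recursion follows on replacing the first inequality in (11) by the Donsker–Varadhan inequality $\int\Phi\,dQ_\theta\le D_1(\theta,\vartheta_j)+\log\int e^\Phi dQ_{\vartheta_j}$.

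Iterating proves (9) for $T=1$. Convexity of the exponential gives $\langle\bar V_{t,T}\rangle_y\le\sup_{i\ge t}\langle V(\theta^{(i)})\rangle_y$, which proves it for all $T$. Markov's inequality gives
$$
P(U(Y)>u)\le e^{-u},\qquad P\big(\bar V_{t,T}>\langle\bar V_{t,T}\rangle_y+u/\gamma\,\big|\,y\big)\le e^{-u},
$$
and hence (10). The last assertion follows from $E(W|y)\le\langle W\rangle_y$ and $EU(Y)\le0$. ∎

**Remark R1** *(On the origin of the argument).* The first inequality in (11) is standard; see Atar et al. (2015). Changes of measure were used to control data reuse by Russo and Zou (2016), and the generalization error of iterative pseudo-labelling by He et al. (2021). Related norm estimates occur in the study of hyperbounded Markov operators (Hino, 2000). The point here is that the cost of the change of measure is itself a fraction of the previous loss, which closes the recursion.

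From now on $A$ does not depend on the current estimate. To treat a contracting map $M$, we use the following conditions. The first follows from (A5) of Liang et al. (2018) when $\Theta$ is convex.

- **(C1)** For some $\lambda^*\in(0,1)$, $\|M(\theta)-\theta^*\|\le\lambda^*\|\theta-\theta^*\|$ on $\Theta$.
- **(C2)** For some $c>0$ and each fixed $\theta$, $E\int\exp\{cn\|A(Y,z)-M(\theta)\|^2\}Q_\theta(dz|Y)\le e^b$.
- **(C3)** There are points $\vartheta_1,\dots,\vartheta_N\in\Theta$ such that, for each $y\in\mathcal Y$ and $\theta\in\Theta$, some $j$ satisfies $\|\theta-\vartheta_j\|\le\varepsilon$ and $D_\alpha(\theta,\vartheta_j|y)\le d$.

**Corollary 1.** *Under (C1)–(C3), Theorem 1 holds with*
$$
V(\theta)=c(1-\lambda^*)n\|\theta-\theta^*\|^2,\qquad\rho=\sqrt{\lambda^*},\qquad\kappa=b+d+\log N+2cn\varepsilon^2 .
$$

*Proof.* We use twice the inequality
$$
(v+v')^2\le v^2/\tau+v'^2/(1-\tau),\qquad0<\tau<1. \tag{13}
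$$
With $\tau=\lambda^*$ and (C1), it gives $V(A(x))\le\lambda^*V(\vartheta_j)+cn\|A(x)-M(\vartheta_j)\|^2$. Hence (B1) holds with $\rho_0=0$, $\Phi=V\circ A$ and $b_j=b+\lambda^*V(\vartheta_j)$. With $\tau=\sqrt{\lambda^*}$ and $j$ from (C3), it gives $\lambda^*V(\vartheta_j)\le\sqrt{\lambda^*}V(\theta)+2cn\varepsilon^2$. Hence (B2) holds with $w_j=1/N$. ∎

### 2. Proof of geometric ergodicity

We add one condition.

- **(B3)** For each $y$, the distributions $Q_\theta(\cdot|y)$ have strictly positive densities with respect to a common measure.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that a Markov kernel $\mathsf P$ satisfies $\mathsf PF\le c_1F+c_2$ for a finite function $F\ge0$ and some $c_1<1$. Suppose also that, on each set $\{F\le R\}$, the measures $\mathsf P(\theta,\cdot)$ dominate a common nonzero measure. Then $\mathsf P$ has a unique invariant distribution $\pi$, $\pi F<\infty$, and the chain converges to $\pi$ geometrically in total variation from every point.

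**Theorem 2.** *Assume (B1)–(B3) with $\alpha>1$. For almost every $y\in\mathcal Y$, the IC chain is geometrically ergodic, and its unique stationary distribution $\pi_y$ satisfies*
$$
\frac1\gamma\log\int e^{\gamma V}d\pi_y\le\frac{\kappa+U(y)}{1-\rho}.
$$

*Proof.* Fix $y\in\mathcal Y$ with $U(y)<\infty$. Let $\mathsf P$ be the transition kernel and $F=e^{\gamma V}$. By (12), $\mathsf PF\le F/2+c_2$ for some $c_2$, so $\mathsf P^2$ satisfies the drift condition.

Take all densities with respect to $\nu=\sum_jw_jQ_{\vartheta_j}$, so that $q_{\vartheta_j}\le1/w_j$. With $j$ from (B2),
$$
\int q_\theta^\alpha\,d\nu\le w_j^{1-\alpha}e^{(\alpha-1)D_\alpha(\theta,\vartheta_j)}\le e^{(\alpha-1)\{\rho_1V(\theta)+\kappa\}}.
$$
Fix $R$. By Hölder's inequality, there is $\varepsilon>0$ such that $Q_\theta(B)\le1/2$ whenever $F(\theta)\le R$ and $\nu(B)\le\varepsilon$. For $h>0$, define
$$
G_h=\big\{z':\ \nu\{z:q_{A(y,z)}(z')<h\}\le\varepsilon\big\}.
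$$
By positivity, these sets increase to the whole space as $h\downarrow0$. Choose $h$ with $\nu(G_h)>0$.

Starting from $\theta$ with $F(\theta)\le R$, the second imputation has density $\int q_{A(y,z)}(z')Q_\theta(dz)$. This is at least $h/2$ on $G_h$. Therefore
$$
\mathsf P^2(\theta,B)\ge\tfrac h2\,\nu\{z'\in G_h:A(y,z')\in B\},
$$
and Harris' theorem applies to $\mathsf P^2$. If $\pi$ is its invariant distribution, then $\pi\mathsf P$ is also invariant for $\mathsf P^2$, so $\pi\mathsf P=\pi$. Convergence at odd times follows because $\mathsf P$ does not increase total variation distance. Finally, (12) and Jensen's inequality give $\pi F\le e^{\gamma(\kappa+U)}(\pi F)^\rho$, which is the stated bound. ∎

### 3. Proof of necessity of the information condition

**Theorem 3.** *Assume (B3), and let $A$ satisfy (1). Let $\beta\in(0,1)$ and $u>0$. Suppose that, for $y$ in a set $\mathcal Y_1$, there is a measurable choice $\theta^\dagger=\theta^\dagger(y)\in\Theta$ with*
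$$
D_\beta(\theta^\dagger,\theta^*|y)\ge V(\theta^\dagger)+u .
$$
*Then there is an estimator $A^\dagger$ with $Ee^{V(A^\dagger(X))}\le e^b+1$ and the following property. For $y\in\mathcal Y_1$, its IC chain started at $\theta^\dagger$ stays there for $T$ iterations with probability at least $1-Te^{-(1-\beta)u}$.*

*Proof.* Let $L=q_{\theta^\dagger}/q_{\theta^*}$ and $B=\{(y,z):y\in\mathcal Y_1,\ L\ge e^{V(\theta^\dagger)}\}$. Set $A^\dagger=\theta^\dagger$ on $B$ and $A^\dagger=A$ elsewhere. Since $E(e^{V(\theta^\dagger)}1_B)\le E(L1_B)\le1$, the moment bound holds. For $y\in\mathcal Y_1$, Markov's inequality applied to $L^{\beta-1}$ gives
$$
Q_{\theta^\dagger}\big(L<e^{V(\theta^\dagger)}\,\big|\,y\big)\le e^{(1-\beta)V(\theta^\dagger)}\int L^\beta dQ_{\theta^*}\le e^{-(1-\beta)u}.
$$
A union bound over the iterations completes the proof. ∎

**Remark R2** *(On the orders of the divergences).* The difference between $\beta<1$ and $\alpha\ge1$ disappears in large samples. Consider independent, identically distributed observations in a fixed model. Suppose that $V(\theta^\dagger)=nv$ at a fixed $\theta^\dagger$ with $ED_1(\theta^\dagger,\theta^*|Y)>nv$. Since $D_\beta\uparrow D_1$ as $\beta\uparrow1$, the same strict inequality holds for some $\beta<1$. By the law of large numbers, Theorem 3 applies with $u$ proportional to $n$ and $P(Y\in\mathcal Y_1)\to1$.

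### 4. Proof of the rate for Gaussian graphical models

In the setting of Section 3, we assume that the data are missing at random:

- **(G)** For every missing pattern of the data matrix, the conditional probability of that pattern given $X_1,\dots,X_n$ depends only on the entries it leaves observed.

Under (G), the true predictive distribution is the Gaussian conditional distribution at $(\mu^*,\Omega^*)$. Let $\mathcal I_j$ be the set of rows in which variable $j$ is missing. Let $\xi$ be the matrix with rows $\xi_i=X_i-\mu^*$, and let $\xi_{\mathcal I}$ denote its restriction to the rows in $\mathcal I$.

**Lemma 1.** *Let $\delta\in(0,1]$ and $m=\delta n\log(e/\delta)\ge\ell$. There is a function $\zeta\ge0$ of $\xi$, with $Ee^{\zeta/4}\le2$, such that for all $v\in\mathbb R^p$ and all $|\mathcal I|\le\delta n$,*
$$
\|\xi_{\mathcal I}v\|^2\le100K(m+\zeta)\big(\|v\|^2+\ell\|v\|_1^2/m\big).
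$$

*Proof.* Put $k=\lceil m/\ell\rceil\le2m/\ell$. Let $\Gamma$ be the largest operator norm of a submatrix of $\xi$ with at most $\delta n$ rows and $k$ columns. There are at most $(e/\delta)^{\delta n}p^k\le e^{3m}$ such submatrices.

A standard Gaussian $i\times j$ matrix has norm above $\sqrt i+\sqrt j+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $1+\sqrt2+\sqrt6<5$, a union bound gives
$$
P\{\Gamma>\sqrt K(5\sqrt m+x)\}\le e^{-x^2/2}.
$$
Thus $\zeta=(\Gamma/\sqrt K-5\sqrt m)_+^2$ satisfies $Ee^{\zeta/4}\le2$ and $\Gamma^2\le50K(m+\zeta)$.

Split the coordinates of $v$, in decreasing order of magnitude, into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt k$. Hence $\|\xi_{\mathcal I}v\|\le\Gamma(\|v\|+\|v\|_1/\sqrt k)$, and the claim follows. ∎

We also use a consequence of Taylor's formula. For $g\in C^2[0,\alpha]$ and $\alpha>1$,
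$$
\frac{g(\alpha)-\alpha g(1)+(\alpha-1)g(0)}{\alpha-1}=\int_0^1\tau g''(\tau)\,d\tau+\int_1^\alpha\frac{\alpha-\tau}{\alpha-1}\,g''(\tau)\,d\tau. \tag{14}
$$

**Theorem 4.** *For every $K\ge1$ there are positive constants $\delta,a,c,C$, depending only on $K$, with the following property. Assume (G), $\Omega^*\in\mathcal P$ and $n\ge C\ell$, and use (4) with $\lambda=a\sqrt{\ell/n}$. For any start in $\mathbb R^p\times\mathcal P$ and any $t,u\ge0$,*
$$
\|\Omega^{(t)}-\Omega^*\|_F^2+\|\mu^{(t)}-\mu^*\|^2\le C\Big\{2^{-t}\big(p+\|\mu^{(0)}-\mu^*\|^2\big)+\frac{s\ell+u}n\Big\}
$$
*with probability at least $P(\max_j|\mathcal I_j|\le\delta n)-2e^{-cn}-2e^{-u}$. The same holds for the average of any number of consecutive iterates starting at $t$.*

*Proof.* For $\theta=(\mu,\Omega)$, write $H=\Omega-\Omega^*$ and
$$
W(\theta)=n\big(\|H\|_F^2+\lambda\|H\|_1+\|\mu-\mu^*\|^2\big).
$$
The constants $C_1,C_2,C_3$ below depend on $K$, but not on $a$ or $\delta$. The definition of $\mathcal P$ gives
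$$
\|H\|_{op}\le K,\qquad\ell\sum_j\|H_j\|_1^2\le2\sqrt{n\ell}\,\|H\|_1=\frac2a\,n\lambda\|H\|_1. \tag{15}
$$

*Step 1: the complete-data estimator.* Let $\mathcal G$ be the closed set of data matrices $x'$ for which, with $\xi'=x'-\mathbf 1\mu^{*T}$,
$$
\max_{j,k}|S(x')-\Sigma^*|_{jk}\le C_1\sqrt{\ell/n},\qquad n\|\bar x'-\mu^*\|^2\le C_1p,
$$
$$
\|\xi'v\|^2\le C_1(n\|v\|^2+\ell\|v\|_1^2)\quad\text{for all }v.
$$
For large $C_1$, each requirement holds for a genuine sample with probability at least $5/6$. This follows, respectively, from Bernstein's inequality with a union bound, from Markov's inequality, and from Lemma 1 with $\delta=1$. Hence $\mathcal G$ has probability at least $1/2$.

Take $a\ge\max(2,4C_1)$. Write an arbitrary data matrix as $x=x'+\Xi$, where $x'\in\mathcal G$ is nearest to $x$ in Frobenius norm. Evaluate $\mu$, $H$ and $W$ at $A(x)$. As in Rothman et al. (2008), compare the objective (4) at its minimizer and at $\Omega^*$. The Hessian of $-\log\det$ is at least $K^{-2}$ on $\mathcal P$, so
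$$
\frac{\|H\|_F^2}{2K^2}+\lambda\|H\|_1\le2\lambda\sqrt s\,\|H\|_F+\big|\operatorname{tr}\{(S(x)-\Sigma^*)H\}\big|.
$$
We have $|\operatorname{tr}\{(S(x')-\Sigma^*)H\}|\le\lambda\|H\|_1/4$. Since centering is an orthogonal projection,
$$
n\big|\operatorname{tr}\{(S(x)-S(x'))H\}\big|\le2\|\Xi\|_F\|\xi'H\|_F+K\|\Xi\|_F^2 .
$$
Moreover, $\|\xi'H\|_F^2\le C_1W$ by (15), and $n\|\mu-\mu^*\|^2\le2C_1p+2\|\Xi\|_F^2$. Together these give
$$
\frac W{2K^2}\le2\sqrt{ns\lambda^2W}+2\|\Xi\|_F\sqrt{C_1W}+(K+2)\|\Xi\|_F^2+2C_1p.
$$
As $p\le s\le ns\lambda^2$, it follows that $W\le C_2(ns\lambda^2+\|\Xi\|_F^2)$.

For a standard Gaussian vector and a closed set $B$, Maurey (1991) proved that $Ee^{\operatorname{dist}(\cdot,B)^2/4}\le1/P(B)$. Since $\|\Sigma^*\|_{op}\le K$, this gives $Ee^{\|\Xi\|_F^2/(4K)}\le2$ for genuine complete data. Thus (1) holds with
$$
V=W/(4KC_2),\qquad b=a^2s\ell+\log2 .
$$

*Step 2: the missing information.* Take $\alpha=1+1/(2K^2)$. Consider row $i$, with missing coordinates $\mathcal M$. Put $B_\tau=\Omega^*_{\mathcal{MM}}+\tau H_{\mathcal{MM}}$, and let $v$ be the conditional mean of the missing entries under $\theta^*$ minus that under $\theta$. The Gaussian integral gives the divergence for this row as
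$$
\frac\alpha2v^T\{\alpha B_0^{-1}+(1-\alpha)B_1^{-1}\}^{-1}v+\frac{g(\alpha)-\alpha g(1)+(\alpha-1)g(0)}{2(\alpha-1)},
$$
where $g(\tau)=-\log\det B_\tau$. The matrix in braces and all $B_\tau$ with $\tau\in[0,\alpha]$ are at least $I/(2K)$. Hence $g''\le4K^2\|H_{\mathcal{MM}}\|_F^2$. By (14), the divergence is at most
$$
\alpha K\|v\|^2+\alpha K^2\|H_{\mathcal{MM}}\|_F^2.
$$

Let $\hat\xi_i=E(\xi_i|Y)$, so that $(\Omega^*\hat\xi_i)_{\mathcal M}=0$. The formulas for Gaussian conditional moments give
$$
B_1v=(H\hat\xi_i)_{\mathcal M}-(\Omega(\mu-\mu^*))_{\mathcal M},
$$
$$
E\{\|(H\xi_i)_{\mathcal M}\|^2|Y\}\ge\|(H\hat\xi_i)_{\mathcal M}\|^2+\|H_{\mathcal{MM}}\|_F^2/K.
$$
The divergence for row $i$ is therefore at most
$$
3K^3\big[E\{\|(H\xi_i)_{\mathcal M}\|^2|Y\}+\|(\Omega(\mu-\mu^*))_{\mathcal M}\|^2\big].
$$
Summing over rows, we find that when $\max_j|\mathcal I_j|\le\delta n$,
$$
D_\alpha(\theta,\theta^*|Y)\le3K^3\sum_jE(\|\xi_{\mathcal I_j}H_j\|^2|Y)+3K^5\delta n\|\mu-\mu^*\|^2 .
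$$

Let $\mathcal Y$ be the event that $\max_j|\mathcal I_j|\le\delta n$ and $E(\zeta|Y)\le m$, with $\zeta$ and $m$ as in Lemma 1. By Jensen's and Markov's inequalities, the second requirement fails with probability at most $2e^{-m/4}$. Lemma 1 holds for all row sets and vectors at once, so we may integrate it against the conditional distribution given $Y$. Together with (15), this shows that on $\mathcal Y$, for all $\theta$,
$$
D_\alpha(\theta,\theta^*|Y)\le C_3\{\delta\log(e/\delta)+1/a\}W(\theta).
$$

Choose $\delta$ small and $a$ large enough that the right side is at most $V(\theta)/2$. Then $m\ge\ell$ if $n\ge C\ell$ with $C$ large. Apply (10) with $\rho=1/2$ and $\kappa=b$, noting that $\|H\|_F^2+\lambda\|H\|_1\le(K^2+2a)p$ on $\mathcal P$. The statement for averages follows from convexity of the squared norms. ∎

### 5. Proof of the rate for exponential families

Write $\Delta=\theta-\theta^*$ and $I_c=\nabla^2\psi$. The conditions are as follows.

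- **(E1)** The $X_i$ are independent with the density of Section 4 at $\theta^*$. Each $Y_i$ is generated from $X_i$, independently, by a common mechanism not involving $\theta$. The set $\Theta$ is compact and convex, with $\|\Delta\|_1\le R$ and $I_c(\theta)\succeq c_0I$ on $\Theta$ for some $c_0>0$. The support $\mathcal S$ of $\theta^*$ has at most $s$ elements, $s\ge1$, and $\ell\le n$.
- **(E2)** The C-step returns a maximizer of (5) with $\lambda=a\sqrt{\ell/n}$. The penalty is nondecreasing and $\lambda$-Lipschitz, with $P_\lambda(0)=0$ and $P_\lambda(v)\ge\min(\lambda v,\lambda^2)/2$.

The Lasso, SCAD, and MCP with its usual shape parameter greater than one all satisfy (E2).

The next lemma uses Maurey's sampling argument, in the manner of the variable-complexity covers of Barron et al. (2008).

**Lemma 2.** *Let $g$ be a random $C^2$ function on $\mathbb R^p$, and let $\ell\le n$. Suppose that, whenever $\|\Delta\|_1\le R+1$, we have $Ee^{g(\Delta)}\le1$ and $|v^T\nabla^2g(\Delta)v|\le5n\|v\|_1^2$ for all $v$. Then there is a function $U_g$ of $g$, with $Ee^{U_g}\le1$, such that*
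$$
g(\Delta)\le U_g+11\big(\ell+\sqrt{n\ell}\,\|\Delta\|_1\big)\qquad\text{for all }\|\Delta\|_1\le R .
$$

*Proof.* Put $h=\sqrt{\ell/n}\le1$. Let $G_m$ be the set of sums of $m$ elements of $\{0,\pm he_1,\dots,\pm he_p\}$, where the $e_j$ are the coordinate vectors. Define
$$
U_g=\log\sum_{1\le m\le(R+1)/h}e^{-m\ell}\sum_{v\in G_m}e^{g(v)} .
$$
Since $|G_m|\le(2p+1)^m$, we have $Ee^{U_g}\le\sum_{m\ge1}2^{-m}=1$.

Given $\Delta$, take $m=\lfloor\|\Delta\|_1/h\rfloor+1$. Let $v_1,\dots,v_m$ be independent auxiliary vectors, each equal to $h\operatorname{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/(mh)$ and to zero otherwise. Their sum lies in $G_m$ and has mean $\Delta$.

Replace the $v_i$ by their means one at a time. All intermediate points have $\ell_1$-norm at most $mh\le R+1$. By Taylor's formula, each replacement changes the auxiliary mean of $g$ by at most $5n(2h)^2/2=10\ell$. Hence $g(\Delta)\le U_g+11m\ell$, which proves the claim. ∎

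**Theorem 5.** *Assume (E1), (E2) and (6). There is $a_0$, depending only on $(\rho_m,c_0,R)$, such that the following holds for $a\ge a_0$. For any start in $\Theta$ and any $t,u\ge0$, with probability at least $1-3e^{-u}$,*
$$
\|\theta^{(t)}-\theta^*\|^2\le C\{\rho^t+(s\ell+u)/n\}.
$$
*Here $C$ and $\rho<1$ depend only on $(\rho_m,c_0,R,a)$. The same holds for the average of any number of consecutive iterates starting at $t$.*

*Proof.* Choose $\eta\in(0,1/4]$ so small that
$$
\rho=\frac{(1+\eta)\{(1+\eta)\rho_m+\eta\}}{1-3\eta}<1 .
$$
Put $\sigma=\eta/(2R+2)$ and define
$$
N_\lambda(\Delta)=\sum_j\min(\lambda|\Delta_j|,\lambda^2),\qquad W=n\{k(\theta)+\eta N_\lambda(\Delta)/2\},\qquad V=(1-3\eta)W.
$$
We have
$$
k(\theta)=\int_0^1\tau\Delta^TI_c(\theta^*+\tau\Delta)\Delta\,d\tau\ge c_0\|\Delta\|^2/2,\qquad\lambda\|\Delta\|_1\le N_\lambda(\Delta)+\|\Delta\|^2.
$$
Since $\sqrt{n\ell}=n\lambda/a$, we can choose $a_0$ so that, for $a\ge a_0$,
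$$
11\sqrt{n\ell}\,\|\Delta\|_1\le\sigma\eta W\qquad\text{on }\Theta. \tag{16}
$$

*Step 1: the complete-data estimator.* The log-likelihood ratio of $\theta$ to $\theta^*$ is
$$
\Lambda(\Delta)=nk(\theta)+n\Delta^T\{\bar\phi-\nabla\psi(\theta)\}.
$$
Let $\theta$ maximize (5). Moving it to $\theta-\tau\Delta$ increases the penalty by at most $\tau\lambda\|\Delta_{\mathcal S}\|_1$. Letting $\tau\downarrow0$ gives
$$
\Lambda\ge nk(\theta)-n\lambda\|\Delta_{\mathcal S}\|_1.
$$
Comparing the objective at $\theta$ and $\theta^*$ gives
$$
\Lambda\ge nN_\lambda(\Delta)/2-\tfrac32n\lambda\|\Delta_{\mathcal S}\|_1.
$$
Combine these with weights $1-\eta$ and $\eta$, and use
$$
\tfrac32\lambda\|\Delta_{\mathcal S}\|_1\le\tfrac32\lambda\sqrt s\,\|\Delta\|\le\eta k(\theta)+\frac{9s\lambda^2}{8\eta c_0}.
$$
The result is $\Lambda\ge(1-2\eta)W-Cs\ell$.

On genuine complete data, $\Lambda$ satisfies the conditions of Lemma 2. By (16), $\Lambda\le U_\Lambda+11\ell+\eta W$. Hence $V(A(X))\le U_\Lambda+Cs\ell$, and (1) holds with $b=Cs\ell$.

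*Step 2: the missing information.* Let $c_i(\Delta)=\log E(e^{\Delta^T\phi(X_i)}|Y_i)$. The predictive distribution of $X_i$ at $\theta$ has density $e^{\Delta^T\phi-c_i(\Delta)}$ relative to the true one. Hence $D_1=\sum_id_i(\Delta)$, where $d_i=\Delta^T\nabla c_i-c_i$ and $0\le d_i\le2\|\Delta\|_1$. The derivatives of $c_i$ are cumulants of a bounded statistic, so
$$
v^T\nabla^2c_i\,v\le\|v\|_1^2,\qquad|\nabla^3c_i[v',v,v]|\le2\|v'\|_1\,v^T\nabla^2c_i\,v. \tag{17}
$$
In particular, $|v^T\nabla^2d_i\,v|\le(2R+3)\|v\|_1^2$ when $\|\Delta\|_1\le R+1$.

Since $e^x\le1+(1+\eta)x$ on $[0,\eta]$, Lemma 2 applies to
$$
g=\sigma\sum_i\{d_i-(1+\eta)Ed_i\}.
$$
Let $\mathcal Y=\{U_g\le u\}$, which has probability at least $1-e^{-u}$. By (6) and (16), on $\mathcal Y$,
$$
D_1(\theta,\theta^*|Y)\le\{(1+\eta)\rho_m+\eta\}W+(u+11\ell)/\sigma .
$$

Now take $\alpha=1+\eta e^{-4R}$, and apply (14) to $\tau\mapsto c_i(\tau\Delta)$. The left side is the Rényi divergence for observation $i$, and the first integral is $d_i$. By (17), the second derivative varies by at most a factor $e^{4R}$ on $[0,2]$. The second integral is therefore at most $(\alpha-1)e^{4R}d_i=\eta d_i$.

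Thus $D_\alpha\le(1+\eta)D_1\le\rho V+C(u+\ell)$ on $\mathcal Y$. The theorem follows from (10), because $c_0n\|\Delta\|^2/8\le V\le Cn$ on $\Theta$. ∎

**Corollary 2.** *Assume (E1), (E2) and $s\ell=o(n)$. Suppose that $\|I_c(\theta)-I_c(\theta^*)\|_{op}\le L\|\Delta\|$ on $\Theta$. Suppose also that the population EM map, defined by $\nabla\psi(M(\theta))=E\nabla c_1(\Delta)$, maps $\Theta$ into itself and satisfies $\|\partial M/\partial\theta\|_{op}\le\lambda^*<1$ there. Let $R,c_0,L,\lambda^*$ be fixed, and let $a$ be a sufficiently large constant. Then*
$$
\|\theta^{(t)}-\theta^*\|^2=O_p(s\ell/n),
$$
*with a bound that does not depend on the start or on $t\ge C\log n$. The same holds for averages of such iterates.*

*Proof.* We first verify (6) near $\theta^*$. Put $I_m(\theta)=E\nabla^2c_1(\Delta)$. Then $\partial M/\partial\theta=I_c(M(\theta))^{-1}I_m(\theta)$. Its eigenvalues are at most $\lambda^*$, so $I_m(\theta)\preceq\lambda^*I_c(M(\theta))$. Also $M(\theta^*)=\theta^*$, so (C1) holds.

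Choose $r>0$ with $\rho_m=\lambda^*(1+2Lr/c_0)<1$, and let $\Theta_r=\{\theta\in\Theta:\|\Delta\|\le r\}$. On $\Theta_r$ we have $I_m\preceq\rho_mI_c$. Since $J(\theta)=\int_0^1\tau\Delta^TI_m(\theta^*+\tau\Delta)\Delta\,d\tau$, inequality (6) holds on $\Theta_r$.

We next show that the chain enters $\Theta_r$. With $\tau=(\ell/n)^{1/4}$, Hoeffding's lemma and (17) allow us to apply Lemma 2 to each of the $2p$ functions
$$
\pm\tau\sum_i(\partial_jc_i-E\partial_jc_i)-n\tau^2/2.
$$
A union bound gives
$$
\sup_{\theta\in\Theta}\Big\|\frac1n\sum_i\nabla c_i(\Delta)-\nabla\psi(M(\theta))\Big\|_\infty=O_p(\tau)=o_p(1).
$$
For data imputed at $\theta$, the statistic $\bar\phi$ has conditional mean $n^{-1}\sum_i\nabla c_i(\Delta)$. It lies within $\varepsilon$ of this mean in maximum norm, except with probability $2pe^{-n\varepsilon^2/2}$. Comparing (5) at the update $\theta'$ and at $M(\theta)$ gives
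$$
\tfrac{c_0}2\|\theta'-M(\theta)\|^2\le2R\{\|\bar\phi-\nabla\psi(M(\theta))\|_\infty+\lambda\}.
$$
Hence, for $Y$ in a set of probability tending to one, every step satisfies
$$
\|\theta'-\theta^*\|\le\lambda^*\|\theta-\theta^*\|+(1-\lambda^*)r/2
$$
with conditional probability at least $1-e^{-cn}$, for a constant $c>0$.

Choose $t_0$ with $(\lambda^*)^{t_0}R\le r/2$, and $t_1=O(\log n)$ with $\rho^{t_1}\le1/n$, where $\rho$ is as in Theorem 5. For $t\ge t_0+t_1$, the iterates $\theta^{(t-t_1)},\dots,\theta^{(t)}$ all lie in $\Theta_r$, except with conditional probability $(t_0+t_1)e^{-cn}$.

On that event they coincide with a chain, started at $\theta^{(t-t_1)}$, whose C-step returns $\theta^*$ whenever $A(x)\notin\Theta_r$. This modified estimator still satisfies (1), because Step 1 above does not use (6) and $V(\theta^*)=0$. Step 2 gives (2) on $\Theta_r$. By (9), if also $U_g\le u$ and $U(Y)\le u$, then
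$$
E(\|\theta^{(t)}-\theta^*\|^2|Y)\le C(s\ell+u)/n+R^2(t_0+t_1)e^{-cn}.
$$
Markov's inequality completes the proof, and convexity extends it to averages. ∎

### 6. Proof of the risk bound for the latent response model

**Theorem 6.** *In the model of Section 5, assume (7), and let $A:\mathbb R^n\to\Theta$ be 1-Lipschitz. Then (8) holds for every $t\ge0$.*

*Proof.* Put $\rho=\sqrt{\rho_m}$ and $V(\theta)=\rho\|\Delta\|^2/2$. Since $Q_\theta$ is an exponential tilt of $Q_{\theta^*}$,
$$
D_1(\theta,\theta^*|y)=\int_0^1\tau\operatorname{Var}_{\theta^*+\tau\Delta}(\Delta^TZ|y)\,d\tau\le\rho_m\|\Delta\|^2/2=\rho V(\theta).
$$
By (13) and the Lipschitz property, for all $z$ and $z'$,
$$
V(A(z))\le f(z')+\tfrac12\|z-z'\|^2,\qquad f(z')=\frac{\rho\|A(z')-\theta^*\|^2}{2(1-\rho)}.
$$
The dual form of the Gaussian transportation inequality (Talagrand, 1996; Bobkov and Götze, 1999) states that, for continuous $f\ge0$,
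$$
E\exp\Big[\inf_{z'}\{f(z')+\tfrac12\|Z-z'\|^2\}\Big]\le e^{Ef(Z)} .
$$
Hence (1) holds with $b=\rho r^2/\{2(1-\rho)\}$. The last assertion of Theorem 1, with $\alpha=1$ and $\kappa=b$, gives (8). ∎

**Remark R3** *(On the factor in (8)).* In the random coefficient model, take $G=\{\rho_m/(1-\rho_m)\}I$, $\Theta=\mathbb R^n$, and the ridge estimator $A(z)=z/(1+\tau)$. Its complete-data risk is $r^2=(\tau^2\|\theta^*\|^2+n)/(1+\tau)^2$. Since $E_\theta(Z|Y)=\rho_m\theta+(1-\rho_m)Y$, the stationary IC chain has bias $-\tau\theta^*/(1+\tau-\rho_m)$. Letting $\|\theta^*\|\to\infty$ and then $\tau\downarrow0$ shows that no factor below $(1-\rho_m)^{-2}$ is possible. The factor in (8) is at most four times this value.
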